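\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sT}{\mathsf T}
\newcommand{\sP}{\mathsf P}
\newcommand{\sE}{\mathsf E}
\newcommand{\at}{\alpha^{\mathrm t}}
\newcommand{\ap}{\alpha^{\mathrm p}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Stopping a viscous fluid in a ball by wall friction alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We take the friction matrix in Navier's slip condition as the only control, and require it to be symmetric and positive definite, so that the wall can only brake the fluid. In a three--dimensional ball, every finite--energy initial velocity of the unforced Navier--Stokes system can be brought exactly to rest in finite time in this way, along a Leray--Hopf solution. The friction depends on the initial velocity, is smooth before the final time, and is allowed to grow polynomially as that time approaches. For the Stokes system the time is bounded independently of the data. In a disc the opposite holds: no passive wall stops any nonzero Stokes flow.
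\end{abstract}

\section{Introduction}

A viscous fluid that slips along its container loses energy at the wall, at a rate set by the friction coefficient in Navier's boundary condition. In controllability theory this coefficient is a datum, and one tries to stop the fluid with as few scalar controls as possible. Here we ask whether the friction can do the job by itself, with no force, no heating, no flux through the wall, and a wall that never does positive work at any point.

Let $\Omega$ be the unit ball of $\mathbb R^3$ (the unit disc in Theorem \ref{th.disc} and Section \ref{sec.disc}), let $S=\partial\Omega$, and let $n$ be the outward normal. We write $Dy=\nabla y+\nabla y^t$ and $\cD y=(Dy\,n)_{tg}$, where $tg$ denotes the tangential part. We study the Navier--Stokes system
\begin{equation}\label{NS}
\left\{\begin{array}{ll}
y_t-\nabla\cdot(Dy)+(y\cdot\nabla)y+\nabla p=0,\quad \nabla\cdot y=0&\text{in }\Omega\times(0,T),\\
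y\cdot n=0,\quad \cD y+(A(x,t)y)_{tg}=0&\text{on }S\times(0,T),\\
y(\cdot,0)=y_0&\text{in }\Omega,
\end{array}\right.
\end{equation}
and the Stokes system, obtained by deleting $(y\cdot\nabla)y$. The control is the symmetric positive matrix $A$. With $\|\cdot\|$ the norm of $L^2(\Omega)$, the energy balance reads
\begin{equation}\label{energy}
\frac{d}{dt}\|y\|^2+\|Dy\|^2=-2\int_SAy\cdot y\le0 .
\end{equation}

The question comes from the note \cite{Montoya} of Montoya. There a matrix $A(x,t)$ enters the linearized Boussinesq system as a given coefficient, and motionless states are reached locally with one interior control in dimension two and two in dimension three. System \eqref{NS} is the Boussinesq system with this wall condition when the initial temperature is uniform and all interior controls are switched off.

For a prescribed Navier condition, local controllability was proved by Guerrero \cite{Guerrero} and, with one vanishing component of the force, by Guerrero and Montoya \cite{GM}. Small--time global controllability is due to Coron, Marbach and Sueur \cite{CMS}. For no--slip walls, one scalar control suffices locally \cite{CL}, and also globally by the recent preprints \cite{LLWZ,HLZZ}. In all these works the control may feed energy to the fluid. Without a control, a fixed positive friction gives exponential decay \cite{FWX}, and well-posedness for time--dependent conditions of Robin type is studied in \cite{MO}. Multiplicative controls of parabolic equations are known to reach nonzero eigensolutions \cite{ACU}. The rest state is normally out of their reach because of backward uniqueness, which holds for the Stokes system if $A$ is $C^1$ up to $t=T$ \cite{LM}. The closest earlier constructions we know are those of Pli\'s \cite{Plis} and Miller \cite{Miller}, where non--Lipschitz interior coefficients push one particular solution through higher and higher modes until it vanishes. We borrow that idea, but we must handle every initial state, and act only on the wall and with a sign constraint.

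Set
\[
H=\{y\in L^2(\Omega):\ \nabla\cdot y=0\text{ in }\Omega,\ y\cdot n=0\text{ on }S\},\qquad V=H\cap H^1(\Omega).
\]
The first main result says that in a ball the wall is enough.

\begin{theorem}\label{th.ball}
Let $\Omega$ be the unit ball of $\mathbb R^3$. There are constants $T_0,C>0$ with the following property. For every $y_0\in H$ there exist a time $T\le T_0+\frac12\log^+\|y_0\|$, a symmetric matrix field $A\in C^\infty(S\times[0,T))$ with
\[
\tfrac12I\le A(x,t)\le C\bigl(1+(T-t)^{-4}\bigr)I,
\]
and a Leray--Hopf solution $y$ of \eqref{NS} on $[0,T)$ such that $\|y(t)\|\to0$ as $t\to T$. The same holds for the Stokes system, with $T\le T_0$.
\end{theorem}

The time cannot be arbitrarily short. Indeed, by \eqref{energy} the derivative of $\langle y,\phi\rangle$ is bounded independently of $A$ for each divergence--free $\phi\in C_c^\infty(\Omega)$. Also, the corresponding statement for the heat equation is false, since a positive solution with any Robin coefficient stays above the Dirichlet solution.

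The second main result says that in a disc not even one Stokes flow can be stopped. It assumes no wall law, only the inequality in \eqref{energy}. It therefore covers unbounded, nonlinear and nonlocal frictions.

\begin{theorem}\label{th.disc}
Let $\Omega$ be the unit disc and let $y\in C([0,T];H)\cap L^2(0,T;V)$ solve $y_t-\Delta y+\nabla p=0$ in $\Omega\times(0,T)$. Assume that $t\mapsto\|y(t)\|^2+\int_0^t\|Dy\|^2$ is nonincreasing. If $y(T)=0$, then $y\equiv0$.
\end{theorem}

The ball carries two families of modes, toroidal and poloidal. Raising the friction raises the first toroidal eigenvalue of degree $l$ by about $l^{4/3}$. An anisotropic friction then hands the flow to a poloidal mode, and from there to a toroidal mode of higher degree which needs less friction, so the operation can be repeated. These cycles take a finite total time. Sections \ref{sec.modes} and \ref{sec.exchange} construct them, and Sections \ref{sec.proof} and \ref{sec.disc} prove the two theorems. Unless stated otherwise, $c$ and $C$ are positive absolute constants.

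\section{Stokes modes in the ball}\label{sec.modes}

Let $r=|x|$. Let $Y$ be a real spherical harmonic of degree $l\ge1$, extended as a $0$--homogeneous function, with $\|\nabla Y\|_{L^2(S)}=1$. Let $j_l$ be the spherical Bessel function and $\mu_l$ its first positive zero. The classical facts on special functions used below are in \cite{DLMF}. Put
\[
U^{\mathrm t}(z)=j_l(zr)\,x\times\nabla Y,\qquad
U^{\mathrm p}(z)=\operatorname{curl}\bigl[(j_l(zr)-j_l(z)r^l)\,x\times\nabla Y\bigr].
\]
These \emph{toroidal} and \emph{poloidal} fields are divergence--free, tangent to $S$, and solve $-\Delta U+\nabla p=z^2U$. Moreover $z^{-l}U(z)$ is an entire function of $z^2$. On $S$,
\begin{equation}\label{traces}
\begin{aligned}
U^{\mathrm t}&=j_l(z)\,n\times\nabla Y,&\qquad \cD U^{\mathrm t}&=(zj_l'(z)-j_l(z))\,n\times\nabla Y,\\
U^{\mathrm p}&=zj_{l+1}(z)\nabla Y,& \cD U^{\mathrm p}&=(z^2j_l(z)-2zj_{l+1}(z))\nabla Y.
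\end{aligned}
\end{equation}
Hence $\cD U+\alpha U=0$, where $\alpha$ equals, respectively,
\[
\at_l(z)=1-\frac{zj_l'(z)}{j_l(z)},\qquad
\ap_l(z)=2-\frac{zj_l(z)}{j_{l+1}(z)}=-l-\frac{zj_{l+1}'(z)}{j_{l+1}(z)}.
\]
By the product formula for $j_l$, the function $\at_l$ increases to $+\infty$ on $(0,\mu_l)$. Also
\begin{equation}\label{atmu}
\ap_l(\mu_l)=2,\qquad \at_{l+1}(\mu_l)=l+3 .
\end{equation}

A \emph{mode} is a field $E=U(z)/\|U(z)\|$ with \emph{frequency} $z>0$ and \emph{coefficient} $\alpha\in[1,\infty)$. Its eigenvalue is $\lambda=z^2$. It is \emph{zonal} if $Y$ is a positive multiple of $L_l(x_3/r)$, where $L_l$ is the Legendre polynomial. The zonal toroidal and poloidal modes are denoted by $\sT_l(z)$ and $\sP_l(z)$.

\begin{lemma}\label{l.modes}
Every mode satisfies $z^2>l(l+1)$, and $z^2>6$ if it is poloidal. Moreover
\[
\|U(z)\|\ge z^{-C},\qquad \|E\|_{C^2(\overline\Omega)}\le z^C,\qquad \|E\|_{L^2(S)}\ge(\alpha z)^{-C}.
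\]
If $E$ is zonal, the set $\{x\in S:|E(x)|<\eta\}$ has area at most $(\alpha z)^C\eta$ for every $\eta>0$.
\end{lemma}

\begin{proof}
We have $j_l,j_l'>0$ on $(0,\sqrt{l(l+1)}\,]$. Together with $\alpha\ge1$, this gives the first two claims. The formula $j_l(\zeta r)Y=\frac{(-i)^l}{4\pi}\int_Se^{i\zeta x\cdot\xi}Y(\xi)\,d\xi$ gives
\begin{equation}\label{upper}
\|U(\zeta)\|_{C^2(\overline\Omega)}\le(1+l+|\zeta|)^Ce^{|\Im\zeta|},\qquad\zeta\in\mathbb C.
\end{equation}
The function $w=zj_l$ solves $w''+qw=0$ with $q=1-l(l+1)/z^2$. Where $q>0$, the quantity $w^2+w'^2/q$ decreases to $1$. So $w^2+w'^2\ge q\ge1/(z+1)$ at the point $z+1$, and Gronwall's lemma gives $w^2+w'^2\ge c/z$ at $z$. By \eqref{traces},
\[
(1+\alpha)\|U\|_{L^2(S)}=\|U\|_{L^2(S)}+\|\cD U\|_{L^2(S)}\ge z^{-C}.
\]
Thus $\|U\|_{C^1}\ge z^{-C}$, and interpolation with \eqref{upper} gives $\|U\|\ge z^{-C}$. The two bounds on $E$ follow.

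For the last claim it suffices to show that $Z=\{s\in[-1,1]:(1-s^2)L_l'^2<\varepsilon^2\}$ has length at most $C\varepsilon$. The function $L_l^2+(1-s^2)L_l'^2/(l^2+l)$ has derivative $2sL_l'^2/(l^2+l)$. It is therefore at least its value at $0$, which is at least $c/l$. For $\varepsilon$ below an absolute constant, $u=(1-s^2)L_l'$ then satisfies $|u|<\varepsilon$ and $|u'|=l(l+1)|L_l|\ge cl$ on $Z$. Since $Z$ consists of at most $l+1$ intervals, the claim follows.
\end{proof}

Next we switch a mode on, ignoring for the moment the tangential boundary condition. This is the flatness method of \cite{LMR,MRR}. The point is that its cost is only polynomial at high frequency. For $0<\tau\le1$ set
\[
W(z,\tau)=1\ \text{ if }z\ge3\tau^{-7/6},\qquad W(z,\tau)=\exp(3\tau^{-7/6})\ \text{ otherwise}.
\]

\begin{lemma}\label{l.switch}
For each mode $E$ and $0<\tau\le1$ there is a smooth real solution $E^\tau$ of the Stokes equations in $\overline\Omega\times[0,\tau]$, tangent to $S$, equal to $0$ for $t\le\tau/3$ and to $e^{-\lambda t}E$ for $t\ge2\tau/3$, such that
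\[
\|E^\tau(t)\|_{C^2}+\|\partial_tE^\tau(t)\|_{C^2}\le(z/\tau)^C\,W(z,\tau)\,e^{-\lambda t}.
\]
\end{lemma}

\begin{proof}
Fix a compactly supported Gevrey function $\chi_1$, equal to $0$ on $(-\infty,1/3]$ and to $1$ on $[2/3,1]$, with $|\hat\chi_1(\sigma)|\le Ce^{-|\sigma|^{7/8}}$. Let $\chi(t)=\chi_1(t/\tau)$. Put $\mathcal U(s)=(z/\zeta)^lU(\zeta)/\|U(z)\|$, where $\zeta^2=\lambda-s$. This is an entire function of order at most $1/2$, with $\mathcal U(0)=E$, and $e^{(s-\lambda)t}\mathcal U(s)$ solves the Stokes equations. Define
\[
E^\tau(t)=\frac{e^{-\lambda t}}{2\pi}\int_{\mathbb R}\hat\chi(\sigma)e^{i\sigma t}\,\mathcal U(i\sigma)\,d\sigma
=e^{-\lambda t}\sum_{k\ge0}\frac{\chi^{(k)}(t)}{k!}\,\mathcal U^{(k)}(0).
\]
The series gives the values for $t\le\tau/3$ and $t\ge2\tau/3$. For $s=i\sigma$ we have $|\zeta|\ge z$ and
\[
|\Im\zeta|\le\min(|\sigma|/z,|\sigma|^{1/2})\le z^{-3/4}|\sigma|^{7/8}.
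\]
It follows that $|\Im\zeta|-\frac12|\tau\sigma|^{7/8}\le\log W(z,\tau)$. The estimate now comes from the integral, \eqref{upper} and Lemma \ref{l.modes}.
\end{proof}

For $\alpha,\beta\ge1$ let $\cF$ be the operator on tangent fields of $S$ that multiplies every $n\times\nabla Y$ by $\alpha$ and every $\nabla Y$ by $\beta$. Let $\cA_{\alpha,\beta}$ be the self--adjoint operator in $H$ with quadratic form $\frac12\|Dy\|^2+\int_S\cF y\cdot y$ on $V$. By separation of variables in the toroidal--poloidal decomposition \cite[Appendix III]{Chandra}, it has an orthonormal eigenbasis $(E_i)$ made of toroidal modes with coefficient $\alpha$ and poloidal modes with coefficient $\beta$. By Korn's inequality and min--max, at most $CZ^3$ of the frequencies $z_i$ are below $Z$. If $e_\varphi$ is the azimuthal unit vector, then
\begin{equation}\label{local}
\cF y=A_0y,\quad A_0=\beta I+(\alpha-\beta)\,e_\varphi\otimes e_\varphi,\qquad\text{if $\alpha=\beta$ or $y$ is axisymmetric.}
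\end{equation}

Write $\cA=\cA_{1,1}$. The Rayleigh quotient of a rigid rotation is $5$. So Lemma \ref{l.modes} shows that the first eigenvalue $\lambda_1=z_1^2$ of $\cA$ lies in $(2,5]$, and that its unit eigenfunctions are the rotations of $\sT_1(z_1)$. Let $\Pi$ be the orthogonal projector onto this eigenspace. We work in
\[
X=D(\cA^{3/8})\subset H^{3/4}(\Omega)\subset L^4(\Omega).
\]
A \emph{friction} is a bounded measurable symmetric matrix field $A\ge\frac12I$. The corresponding Stokes evolution from time $0$ is denoted by $\mathcal S_A(t)$, and the trace operator by $\gamma$.

\begin{lemma}\label{l.nonlinear}
Let $A$ be a friction on $(0,t_1)$ with $|A|\le M$, where $M\ge1$, and let $K=Ce^{CM^3t_1}$ with $C$ large. Then $\|\mathcal S_A(t)\|_{\mathcal L(X)}\le K$. If $K\|y_0\|_X\le1$, there is a smooth friction, bounded by $M$ and equal to $I$ near $t=0$ and $t=t_1$, for which \eqref{NS} has a solution $y\in C([0,t_1];X)$ satisfying \eqref{energy} and
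\[
\|y(t_1)-\mathcal S_A(t_1)y_0\|_X\le K\|y_0\|_X^2 .
\]
The same is true for the Stokes system.
\end{lemma}

\begin{proof}
Write \eqref{NS} as $y'+\cA y=-\gamma^*(A-I)\gamma y-B(y,y)$, where the convective term $B$ is bounded from $L^4\times L^4$ to $V'$. Since $\gamma$ is bounded from $D(\cA^{7/24})\subset H^{7/12}$ to $L^2(S)$,
\[
\|e^{-t\cA}\gamma^*\|_{L^2(S)\to X}\le Ct^{-2/3},\qquad\|e^{-t\cA}\|_{V'\to X}\le Ct^{-7/8}.
\]
In the norm $\sup_te^{-CM^3t}\|y(t)\|_X$, the boundary term in Duhamel's formula has norm at most $1/2$. The contraction principle then gives both estimates for the friction $A$ itself. As $B(y,y)\in L^\infty(0,t_1;V')$, the identity \eqref{energy} holds. Finally, choose smooth frictions $A_k$ of the required kind that converge to $A$ almost everywhere. Then $(A_k-A)\gamma y\to0$ in $L^4(0,t_1;L^2(S))$. Since $t^{-2/3}\in L^{4/3}(0,t_1)$, the solutions converge in $C([0,t_1];X)$.
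\end{proof}

\section{Changing modes by friction}\label{sec.exchange}

For $\xi,d\in\mathbb R^3$ with $\xi\ne0$, the symmetric matrix
\begin{equation}\label{R}
R(\xi,d)=\frac{d\otimes\xi+\xi\otimes d}{|\xi|^2}-\frac{(d\cdot\xi)\,\xi\otimes\xi}{|\xi|^4}
\quad\text{satisfies}\quad R\xi=d,\quad|R|\le3\frac{|d|}{|\xi|}.
\end{equation}
We set $R(0,0)=0$. So a small wall stress can be imitated by friction wherever the fluid slips. But a tangent field on the sphere has zeros, and there no stress can be exerted. We get around this by imitating the stress only in low degrees. As in \cite{LR}, dissipation takes care of the high ones.

\begin{proposition}\label{p.edit}
There is $C_*$ such that the following holds for all large $N$, all $1/N\le\tau\le1$ and all $1\le\alpha,\beta\le N$. Let $E$ be a zonal eigenmode of $\cA_{\alpha,\beta}$ with eigenvalue $\lambda\le N^2$. Let $a_i,b_i$ be real numbers, indexed by eigenmodes $E_i$ with $z_i\le N^2$, all zonal if $\alpha\ne\beta$. Assume that
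\begin{equation}\label{small}
\sum_i(|a_i|+|b_i|)\,W(z_i,\tau)\,e^{(\lambda-\lambda_i)_+\tau}\le N^{-C_*}.
\end{equation}
Then there is a friction $A$ on $(0,2\tau)$ with $|A-A_0|\le1/2$ and
\[
\Bigl\|\mathcal S_A(2\tau)\Bigl(E+\sum a_iE_i\Bigr)-e^{-2\tau\cA_{\alpha,\beta}}\Bigl(E+\sum b_iE_i\Bigr)\Bigr\|_X\le e^{-N^2}.
\]
\end{proposition}

\begin{proof}
In this proof $C$ does not depend on $C_*$. On $[0,\tau]$ set
\[
w=\sum_i\bigl(a_ie^{-\lambda_it}E_i+(b_i-a_i)E_i^\tau\bigr),\qquad h=\cD w+\cF w .
\]
Let $\cQ$ be the orthogonal projector onto tangent fields of degree at most $N^2$. Then $\cQ h=h$, and $h$ is supported in $\tau/3\le t\le2\tau/3$. By Lemmas \ref{l.modes} and \ref{l.switch},
\[
\|e^{\lambda t}w\|_{L^\infty}+\|e^{\lambda t}h\|_{H^1(0,\tau;L^2(S))}\le N^{C-C_*}.
\]

\emph{Step 1: moving the stress away from the zeros of $E$.} By Lemma \ref{l.modes} we can choose $\eta=N^{-C}$ so that $\{|E|<2\eta\}\subset S$ has area at most $N^{-5}$. Let $\kappa:S\to[0,1]$ be a smooth function of $|E|^2/\eta^2$, equal to $0$ where $|E|\le\eta$ and to $1$ where $|E|\ge2\eta$, with $\|\kappa\|_{C^2}\le N^C$. The range of $\cQ$ is rotation invariant and has dimension $O(N^4)$, so its elements satisfy $\|b\|_{L^\infty}^2\le CN^4\|b\|_{L^2}^2$. Therefore $\cQ\kappa\cQ\ge1/2$ on this range. Define
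\[
d=\kappa\,(\cQ\kappa\cQ)^{-1}h,\qquad q=d-h .
\]
Then $d=0$ where $|E|\le\eta$, and $\cQ q=0$. Both $e^{\lambda t}d$ and $e^{\lambda t}q$ have norm at most $N^{C-C_*}$ in $H^1(0,\tau;H^2(S))$, and hence in $L^\infty$.

\emph{Step 2: the flow produced by $q$.} Let $v$ be the tangent Stokes flow with $v(0)=0$ and $\cD v+\cF v=q$. It contains only degrees $l>N^2$, where $\cA_{\alpha,\beta}\ge N^4\ge2\lambda$. Let $v_l,q_l$ be the components of degree $l$ of $e^{\lambda t}v$ and $e^{\lambda t}q$. Since $\cF\ge1$, the energy identity gives
\[
\frac{d}{dt}\|v_l\|^2+\|v_l\|_{L^2(S)}^2\le2\int_Sq_l\cdot v_l .
\]
The same holds for the time derivatives, because $q$ vanishes near $t=0$. Summing with the weights $l^4$, we obtain
\[
\|v(\tau)\|+\|e^{\lambda t}v\|_{H^1(0,\tau;H^2(S))}\le N^{C-C_*}.
\]
In particular $|e^{\lambda t}v|\le N^{C-C_*}$ on $S$.

\emph{Step 3: the friction.} The Stokes flow $y=e^{-\lambda t}E+w+v$ satisfies $\cD y+\cF y=d$. If $\alpha\ne\beta$, all the fields above are axisymmetric. So \eqref{local} gives $\cF y=A_0y$ in every case. For $C_*$ large, on the support of $d$ we have $|y|\ge\frac12\eta e^{-\lambda t}\ge6|d|$. Take $A=A_0-R(y,d)$ on $(0,\tau)$ and $A=A_0$ on $(\tau,2\tau)$. Then $\cD y+Ay=0$, so $y$ is the solution issued from $E+\sum a_iE_i$. The error at time $2\tau$ is $e^{-\tau\cA_{\alpha,\beta}}v(\tau)$. Its norm in $V$ is at most $C\tau^{-1/2}e^{-N^4\tau/2}$, which proves the claim.
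\end{proof}

\begin{lemma}\label{l.exchange}
Let $N,\tau$ be as above. Let $E,E'$ be zonal modes, one toroidal with coefficient $\alpha$ and the other poloidal with coefficient $\beta$. Assume $\alpha,\beta,z,z'\le N$ and $\theta=\lambda-\lambda'>0$. Let
\[
0<\varepsilon\le N^{-C_*}e^{-\theta\tau}/W(z',\tau),\qquad t_1=2\theta^{-1}\log(1/\varepsilon)+2\tau .
\]
Then some friction bounded by $M=\max(\alpha,\beta)+1$ satisfies
\[
\|\mathcal S_A(t_1)E-\varepsilon e^{-\lambda't_1}E'\|_X\le Ce^{CM^3t_1-N^2}.
\]
\end{lemma}

\begin{proof}
Proposition \ref{p.edit} takes $E$ to $e^{-2\tau\cA_{\alpha,\beta}}(E+\varepsilon E')$, up to an error $e^{-N^2}$. Keep $A=A_0$ until $t_*=t_1-2\tau\ge2\tau$. The main term is then $\varepsilon e^{-\lambda't_*}(E'+\varepsilon E)$. Remove $\varepsilon E$ by Proposition \ref{p.edit}, with $E'$ as the leading mode. Lemma \ref{l.nonlinear} bounds the growth of the first error.
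\end{proof}

Write $E\rightsquigarrow E'$ if $E'$ lies in the closure in $X$ of the set of real multiples of the states $\mathcal S_A(t)E$, over all frictions $A$ and times $t$. This relation is transitive, because each $\mathcal S_A(t)$ is bounded on $X$.

\begin{proposition}\label{p.ladder}
We have $\sT_1(z_1)\rightsquigarrow\sT_l(z)$ for every mode $\sT_l(z)$ with $z<\mu_l$.
\end{proposition}

\begin{proof}
First let $\sT_l(z)$ and $\sT_l(z')$ be modes with $z,z'<\mu_l$, and take $A=\at_l(z')I$. The eigenfunction expansion of $\sT_l(z)$ contains $\sT_l(z')$ with a positive coefficient, since both radial profiles are positive. All its other terms have frequency above $\mu_l$. Letting $t\to\infty$ gives $\sT_l(z)\rightsquigarrow\sT_l(z')$.

Next, $E\rightsquigarrow E'$ whenever $E,E'$ are zonal modes of different types with $\lambda'<\lambda$. Indeed, apply Lemma \ref{l.exchange} with $\tau=1$ and $\varepsilon=N^{-C_*-1}$, and let $N\to\infty$. Then $t_1=O(\log N)$, so the error is negligible compared with the main term.

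Finally, choose $z''<z'<z<\mu_l$ close to $\mu_l$. By \eqref{atmu}, the fields $\sT_l(z)$, $\sP_l(z')$, $\sT_{l+1}(z'')$ are modes. Hence $\sT_l(z)\rightsquigarrow\sP_l(z')\rightsquigarrow\sT_{l+1}(z'')$, and we conclude by induction on $l$.
\end{proof}

For large $l$ the climb can be made fast. Let $\nu=l+1/2$. The first positive zero of $J_\nu'$ is $l+c_0l^{1/3}+O(1)$, and $\mu_l=l+c_1l^{1/3}+O(1)$, where $c_0=0.808\ldots$ and $c_1=1.855\ldots$ \cite[\S10.21]{DLMF}. So the numbers
\[
z_l^-=l+l^{1/3},\qquad z_l^+=l+\tfrac74l^{1/3}
\]
lie between these two zeros. On $[z_l^-,\mu_l)$ the function $b=\at_l-3/2=-zJ_\nu'/J_\nu$ is positive and satisfies $zb'=b^2+z^2-\nu^2$. Hence $b'\ge1$ and $(1/b)'\le-1/\mu_l$, which gives $b(z)\le\mu_l/(\mu_l-z)$. The coefficients $\alpha^\pm=\at_l(z_l^\pm)$ therefore satisfy
\begin{equation}\label{alphas}
1\le\alpha^-\le\alpha^+-1\le Cl^{2/3}.
\end{equation}
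Set $\sE_l=\sT_l(z_l^-)$ and $l'=l+\lfloor l^{1/3}/4\rfloor$.

\begin{proposition}\label{p.cycle}
Let $l$ be large, $\tau=l^{-5/6}$, and $\|f\|_X\le e^{-l^{3/2}}$. There are a friction with $|A|\le Cl^{2/3}$ and a number $\rho\in[e^{-Cl^{7/6}},e^{-l^{7/6}}]$ such that
\[
\|\mathcal S_A(18\tau)(\sE_l+f)-\rho\,\sE_{l'}\|_X\le e^{-l^2}.
\]
\end{proposition}

\begin{proof}
Take $N=2l$ and write $\lambda^\pm=(z_l^\pm)^2$. Note that $W(z,\tau)\le e^l$ for all $z$, and $W(z,\tau)=1$ for $z\ge l$. We follow the main term through three stages.

\emph{Removing $f$ (time $3\tau$).} Keep $A=\alpha^-I$ for a time $\tau$. The frequencies above $N^2$ then contribute at most $e^{-N^2}$ in $X$. The rest is $e^{-\lambda^-\tau}(\sE_l+\sum a_iE_i)$, with $O(N^6)$ coefficients $|a_i|\le\exp(Cl^{7/6}-l^{3/2})$. So \eqref{small} holds with $b_i=0$, and Proposition \ref{p.edit} leaves the main term $e^{-3\lambda^-\tau}\sE_l$.

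\emph{Raising the frequency (time $3\tau$).} Let $E^+=\sT_l(z_l^+)$. The traces of $\sE_l$ and $E^+$ are positive multiples of each other. By Green's formula, \eqref{alphas} and Lemma \ref{l.modes},
\[
a:=\langle\sE_l,E^+\rangle=\frac{\alpha^+-\alpha^-}{\lambda^+-\lambda^-}\int_S\sE_l\cdot E^+\ge l^{-C}.
\]
Keep $A=\alpha^+I$ for a time $\tau$. All other terms in the expansion of $\sE_l$ have frequency above $\mu_l$, and $(\mu_l^2-\lambda^+)\tau\ge c\sqrt l$. Up to $e^{-N^2}$, the field $\sE_l$ thus becomes $ae^{-\lambda^+\tau}(E^++\sum a_iE_i)$, with $\mu_l<z_i\le N^2$ and $|a_i|\le e^{-c\sqrt l}$. Again \eqref{small} holds with $b_i=0$, and Proposition \ref{p.edit} leaves $ae^{-3\lambda^+\tau}E^+$.

\emph{Raising the degree (time $12\tau$).} Choose $m$ with $\mu_m=l+\frac32l^{1/3}+O(1)$. The mode $\sP_m(\mu_m)$ has coefficient $2$, and $z_{l'}^-=l+\frac54l^{1/3}+O(1)$. Apply Lemma \ref{l.exchange} from $E^+$ to $\sP_m(\mu_m)$, and then from $\sP_m(\mu_m)$ to $\sE_{l'}$. In both cases $\theta\tau\sim\frac12\sqrt l$, so we may take $\varepsilon=e^{-2\theta\tau}$, which gives $t_1=6\tau$.

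The product $\rho$ of the scalar factors obeys the stated bounds. By \eqref{alphas}, the whole friction is bounded by $M=Cl^{2/3}$, and $M^3\tau\le Cl^{7/6}$. By Lemma \ref{l.nonlinear}, the errors add up to at most $\exp(Cl^{7/6}-4l^2)$.
\end{proof}

\section{Null controllability in the ball}\label{sec.proof}

It remains to bring an arbitrary state to the starting point of Proposition \ref{p.ladder}, in a time that does not depend on its frequencies. The next lemma makes the wall transfer part of any motion to the first eigenspace.

\begin{lemma}\label{l.pump}
For $y_0\in H$ and $0<\tau\le1$ there is a friction with $|A-I|\le1/2$ such that $y_1=\mathcal S_A(2\tau)y_0$ satisfies
\[
\|y_1\|_X\le\exp(C\tau^{-7/6})\,\|\Pi y_1\|,\qquad\|\Pi y_0\|\le C\|\Pi y_1\|.
\]
\end{lemma}

\begin{proof}
Let $y^0=e^{-t\cA}y_0$, $\Sigma=S\times(0,\tau)$ and $m=\|y^0\|_{L^1(\Sigma)}$. For an eigenmode $E_i$ of $\cA$, the flow $w_i=e^{-\lambda_it}E_i-E_i^\tau$ goes from $E_i$ to $0$, and
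\[
\frac d{dt}\langle y^0(\tau-t),w_i(t)\rangle=\int_Sy^0(\tau-t)\cdot(\cD w_i+w_i)(t).
\]
By Lemma \ref{l.switch}, $|\langle y^0(\tau),E_i\rangle|\le(z_i/\tau)^CW(z_i,\tau)\,m$. After a further time $\tau$ we can sum over $i$, and get
\begin{equation}\label{obs}
\|y^0(2\tau)\|_X\le\exp(C\tau^{-7/6})\,m .
\end{equation}

The traces of the first eigenfunctions are the fields $a\times x$, and $\sum_{k}|e_k\times x|\ge1$ on $S$. So there is a unit eigenfunction $\phi=\Pi\phi$ with $\int_\Sigma|y^0||\phi|\ge cm$ and $\langle y_0,\phi\rangle\ge0$. Let $R=R(y^0,|y^0|\phi/|\phi|)$ on $\Sigma$ and $R=0$ for $t>\tau$. Take $A=I-\varepsilon R$, with $\varepsilon\le1/6$. The solution satisfies
\begin{equation}\label{duh}
y(t)=y^0(t)+\varepsilon\int_0^te^{-(t-s)\cA}\gamma^*(Ry)(s)\,ds .
\end{equation}
For $1<q<\infty$, the operator $-\cA$ generates an analytic semigroup on the solenoidal tangent fields of $L^q$, with domain contained in $W^{2,q}$ \cite{SS}. Hence $e^{-t\cA}$ has norm $O(t^{-1/2})$ from $L^{4/3}$ to $W^{1,4/3}$, and norm $O(t^{-3/8})$ from $L^4$ to $C(\overline\Omega)$. Composing the first bound with the dual of the second gives
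\[
\|\gamma e^{-t\cA}\gamma^*\|_{\mathcal L(L^1(S))}\le Ct^{-7/8}.
\]
So $\|y-y^0\|_{L^1(\Sigma)}\le C\varepsilon m$ for small $\varepsilon$. Since $Ry^0\cdot\phi=|y^0||\phi|$, formula \eqref{duh} gives $\langle y_1,\phi\rangle\ge\varepsilon(c-C\varepsilon)m$. Fix a small absolute $\varepsilon$; then $m\le C\|\Pi y_1\|$.

At $t=2\tau$ the integral in \eqref{duh} involves only $t-s\ge\tau$. As $D(\cA)\subset C(\overline\Omega)$, its norm in $X$ is at most $C\tau^{-2}m$. Its projection by $\Pi$ has norm at most $Cm$. Together with \eqref{obs}, this proves both inequalities.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.ball}]
On each time interval below we replace the friction by the smooth one of Lemma \ref{l.nonlinear}, so the pieces fit together smoothly. If the solution vanishes at some stage, we stop. We describe the stages from last to first.

\emph{Step 1: the cascade.} Call a state \emph{$l$--prepared} if it equals $a(\sE_l+f)$ with $|a|\le e^{-l^{5/3}}$ and $\|f\|_X\le e^{-l^{3/2}}$. Apply Proposition \ref{p.cycle} and Lemma \ref{l.nonlinear}, with $K\le e^{Cl^{7/6}}$. After a time $18l^{-5/6}$ the solution of \eqref{NS} equals $a\rho(\sE_{l'}+f')$, where
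\[
|a\rho|\le e^{-l^{5/3}-l^{7/6}},\qquad\|f'\|_X\le e^{Cl^{7/6}}\bigl(e^{-l^2}+|a|\bigr).
\]
Since $l'^{\,5/3}-l^{5/3}\le Cl$, this state is $l'$--prepared, provided $l$ is at least some absolute $l_0$. Starting from an $l_0$--prepared state, we obtain $l_k$--prepared states at times $t_k$, where $l_{k+1}=l_k'$. These times converge to a finite $T$, because
\[
T-t_k=18\sum_{i\ge k}l_i^{-5/6}\le C\sum_{i\ge k}(l_{i+1}-l_i)\,l_i^{-7/6}\le Cl_k^{-1/6}.
\]
On $[t_k,t_{k+1}]$ we have $|A|\le Cl_k^{2/3}\le C(T-t)^{-4}$. The energy is nonincreasing and $\|y(t_k)\|\to0$, so $\|y(t)\|\to0$ as $t\to T$.

\emph{Step 2: reaching an $l_0$--prepared state.} Let $C_1$ be given, and consider a state with
\begin{equation}\label{cone}
0<\|y_*\|_X\le C_1\|\Pi y_*\|.
\end{equation}
Rotate the axes so that $\Pi y_*=\|\Pi y_*\|\sT_1(z_1)$. Then $e^{\lambda_1t}e^{-t\cA}y_*/\|\Pi y_*\|\to\sT_1(z_1)$ in $X$, uniformly in $y_*$. By Proposition \ref{p.ladder} there are a friction, a time $t_1$ and a number $b\ne0$, depending only on $C_1$, such that
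\[
\mathcal S_A(t_1)y_*=b\,\|\Pi y_*\|(\sE_{l_0}+f),\qquad\|f\|_X\le\tfrac12e^{-l_0^{3/2}}.
\]
By Lemma \ref{l.nonlinear}, the solution of \eqref{NS} is $l_0$--prepared at time $t_1$ if $\|y_*\|_X$ is small enough in terms of $C_1$.

\emph{Step 3: small data.} Let $\|y^{(1)}\|_X\le\delta$, where $\delta$ is a small absolute constant. Given $y^{(k)}$, put $\delta_k=\|y^{(k)}\|_X$ and use the friction of Lemma \ref{l.pump} with $\tau=k^{-2}$. Let $y^{(k+1)}$ be the resulting state of \eqref{NS}. It differs from the Stokes state by at most $C\delta_k^2$, and $\delta_{k+1}\le C\delta_k$. Continue as long as $\delta_{k+1}\le\delta_k^{3/2}$. If this always holds, the solution vanishes at time $2\sum k^{-2}$ and we are done.

Otherwise, let $k$ be the first index with $\delta_{k+1}>\delta_k^{3/2}$. Since $\delta_k\le\delta^{(3/2)^{k-1}}$, the constant $\exp(Ck^{7/3})$ of Lemma \ref{l.pump} is at most $\delta_k^{-1/4}$. Hence
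\[
\|\Pi y^{(k+1)}\|\ge\delta_k^{1/4}(\delta_{k+1}-C\delta_k^2)-C\delta_k^2\ge\tfrac12\delta_k^{1/4}\delta_{k+1}\ge c\,\delta_{k+1}^{5/4}.
\]
Apply Lemma \ref{l.pump} once more, now with $\tau=1$. The Stokes state $y_1$ satisfies $\|y_1\|_X\le C\|\Pi y_1\|$ and $\|\Pi y_1\|\ge c\,\delta_{k+1}^{5/4}$, while the nonlinear error is at most $C\delta_{k+1}^2$. So the state $y_*$ of \eqref{NS} satisfies \eqref{cone} with $C_1$ independent of $\delta$, and $\|y_*\|_X\le C\delta$. We fix $\delta$ so small that Step 2 applies. Steps 1--3 then last at most an absolute time.

\emph{Step 4: arbitrary data.} Take $A=I$ and a Leray--Hopf solution issued from $y_0$. The energy inequality gives $\int_t^\infty\|y\|_X^2\le Ce^{-2\lambda_1t}\|y_0\|^2$. Since $\lambda_1>2$, we have $\|y(t)\|_X\le\delta$ at some time $t\le C+\frac12\log^+\|y_0\|$, and Step 3 takes over. For the Stokes system the same proof applies, and by linearity we may assume $\|y_0\|=1$.
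\end{proof}

\section{Lack of controllability in the disc}\label{sec.disc}

Now $\Omega$ is the unit disc, with polar coordinates $(r,\varphi)$. For $z\ne0$, the tangent divergence--free solutions of $-\Delta U+\nabla p=z^2U$ with angular index $m\in\mathbb Z$ are the multiples of
\[
U_m(z)=\nabla^\perp\bigl[(J_{|m|}(zr)-J_{|m|}(z)r^{|m|})e^{im\varphi}\bigr].
\]
Throughout this section $\nu=|m|+1$. On the circle,
\begin{equation}\label{disc}
U_m=-zJ_\nu(z)e^{im\varphi}e_\varphi,\qquad\cD U_m=(\Lambda_\nu+\nu-2)\,U_m,\qquad\Lambda_\nu=\frac{zJ_\nu'(z)}{J_\nu(z)}.
\end{equation}
The term $\nu$ has no counterpart for toroidal fields in the ball, and it is the source of the obstruction.

Let $\lambda=z^2=k^2+i\sigma$, with $k>1$, $\sigma\ne0$ and $\Re z>0$. Let $u(r)=J_\nu(zr)/J_\nu(z)$, with its norm taken in $L^2((0,1),r\,dr)$. The positive zeros $\zeta_j$ of $J_\nu$ are at least $\pi$ apart, and the Fourier--Bessel expansion of $u$ gives
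\begin{equation}\label{FB}
\|u\|^2=\sum_j\frac{2\zeta_j^2}{|\zeta_j^2-\lambda|^2}\le\sum_j\frac2{|\zeta_j-z|^2}.
\end{equation}

\begin{lemma}\label{l.bessel}
We have $\Re\Lambda_\nu\ge-\sqrt2\,k\|u\|$. Moreover, there is $C_0\ge5$ such that, for all large $k$,
\[
\Re\Lambda_\nu+\nu-2\ge\frac\nu2\quad\text{whenever}\quad|\sigma|\ge r_\nu:=\begin{cases}C_0k,&\nu>k/2,\\ C_0k\log k,&\nu\le k/2.\end{cases}
\]
\end{lemma}

\begin{proof}
Multiply $r(ru')'=(\nu^2-\lambda r^2)u$ by $\bar u/r$ and by $2\bar u'$, and integrate. This gives
\[
\Lambda_\nu=\|u'\|^2+\nu^2\|u/r\|^2-\lambda\|u\|^2,\qquad
|\Lambda_\nu|^2+k^2-\nu^2\le2k^2\|u\|^2+2|\sigma|\|u\|\|u'\|.
\]
In particular $|\Im\Lambda_\nu|=|\sigma|\|u\|^2$. If $\Re\Lambda_\nu<0$, then $k>\nu$ and $\|u'\|\le\sqrt{k^2-\nu^2}\,\|u\|$, so
\[
(\Re\Lambda_\nu)^2+\bigl(|\Im\Lambda_\nu|-\sqrt{k^2-\nu^2}\bigr)^2\le2k^2\|u\|^2.
\]
This proves the first claim. If $|\sigma|\ge C_0k$ and $k$ is large, then $|\Im z|\ge C_0/3$, and \eqref{FB} gives $\|u\|^2\le C/C_0$. So $\Re\Lambda_\nu\ge-k/8$ for $C_0$ large, which settles the case $\nu>k/2$.

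Let $\nu\le k/2$ and $|\sigma|\ge C_0k\log k$. On $3/4\le r\le1$ put $d=ru'/u$ and $d_*=\sqrt{\nu^2-\lambda r^2}$, with $\Re d_*>0$. Then $rd'=d_*^2-d^2$, the modulus $|d_*|$ is comparable to $|z|$, and
\[
\Re d_*\ge c|\sigma|/|z|\ge cC_0\log|z|.
\]
Both $\Im d$ and $\Im d_*$ have the sign of $-\sigma$, and $\Re(d_*^2)<0$. So $|d+d_*|\ge|d_*|/\sqrt2$, and $\rho=(d-d_*)/(d+d_*)$ satisfies $|\rho|\le4$. It solves
\[
r\rho'=-2d_*\rho-b\,(1-\rho^2),\qquad b=\frac{rd_*'}{2d_*},
\]
where $b$ and $b'$ are bounded. Hence $\tilde\rho=\rho+b/(2d_*)$ satisfies $r|\tilde\rho|'\le-(2\Re d_*-C)|\tilde\rho|+C/|z|$. For $C_0$ large this yields $|\rho(1)|\le C/|z|$. Therefore $\Lambda_\nu=d_*(1)+O(1)$, and $\Re\Lambda_\nu\ge2$ for large $k$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.disc}]
Fix $0<\tau<\min(1,T)$. Constants may now depend on $y$ and $\tau$.

\emph{Step 1: removing the initial value.} The normalized fields $U_m(z)$ with $J_{|m|}(z)=0$, $z>0$, form an orthonormal basis $(E_i)$ of the complexification of $H$. Indeed, their stream functions are the Dirichlet eigenfunctions of the disc. They are the Stokes eigenfunctions for $A=2I$. They satisfy $z>|m|+1$ and $\|U_m(z)\|^2=2\pi\int_0^zJ_{|m|}^2\,s\,ds\ge z^{-C}$, because $J_l(l)\ge cl^{-1/3}$ for $l\ge1$. The analogue of \eqref{upper} also holds, so the construction of Lemma \ref{l.switch} applies to them. Set
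\[
\tilde y=y-\sum_i\langle y(0),E_i\rangle\bigl(e^{-\lambda_it}E_i-E_i^\tau\bigr)\ \text{ on }[0,\tau],\qquad\tilde y=y\ \text{ on }[\tau,T],
\]
and $\tilde y=0$ at other times. The series converges in the energy space, because $E_i^\tau=0$ for $t\le\tau/3$. Since $\tilde y(0)=\tilde y(T)=0$, the field $\tilde y\in L^2(\mathbb R;V)$ solves the Stokes equations for all $t\in\mathbb R$.

\emph{Step 2: Laplace transform.} The field $\hat y(\lambda)=\int e^{\lambda t}\tilde y\,dt$ is entire in $\lambda$ and solves $-\Delta\hat y+\nabla p=\lambda\hat y$. Let $g_m(\lambda)$ be the Fourier coefficients of its tangential trace. By \eqref{disc}, $g_m$ vanishes at every point $\zeta_j^2$. For $\xi>0$, Plancherel's and Green's formulas give
\[
Q(\xi):=\int e^{2\xi t}\bigl(\tfrac12\|D\tilde y\|^2-\xi\|\tilde y\|^2\bigr)dt=\sum_m\int_{\mathbb R}(\Re\Lambda_\nu+\nu-2)\,|g_m(\xi+i\sigma)|^2d\sigma .
\]
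Integrating the energy inequality against $e^{2\xi t}$ on $(\tau,T)$ shows that $Q(\xi)\le Ce^{2\xi\tau}$. Put
\[
I(\xi)=\sum_m\nu\int_{\mathbb R}|g_m(\xi+i\sigma)|^2d\sigma=\int_0^Te^{2\xi t}\|\tilde y(t)\|_{H^{1/2}(S)}^2\,dt,
\]
for a suitable choice of the norm of $H^{1/2}(S)$. We claim that
\begin{equation}\label{claim}
Q(\xi)\ge\tfrac14I(\xi)\quad\text{along a sequence }\xi\to\infty.
\end{equation}
Then $I(\xi)\le Ce^{2\xi\tau}$ along that sequence, so the trace of $y$ vanishes on $(\tau,T)$. The no--slip Stokes semigroup is injective, so $y(\tau)=0$ and $y=0$ on $[\tau,T]$. As $\tau$ is arbitrarily small, the theorem follows. It remains to prove \eqref{claim}, and we may assume $I>0$.

\emph{Step 3: choice of $\xi$.} The function $f=\log I$ is convex with $0\le f'\le2T$, so $f''$ is integrable. Write $\xi=k^2$, and set $R_1=k\sqrt{\log k}$ and $R_2=40C_0k\log k$. By Fubini's theorem the two functions $\omega_i(\xi)=R_i^{-1}\int_{|s|\le R_i}f''(\xi+s)\,ds$ are integrable at infinity. Since $1/(\xi\log\xi)$ is not, there is a sequence $\xi\to\infty$ along which $\omega_1+\omega_2=o(1/(k^2\log k))$. For $|s|\le R_i$,
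\[
f(\xi+s)-f(\xi)-sf'(\xi)\le R_i^2\omega_i .
\]
Along the sequence, the right side is eventually at most $1$ for $i=1$ and at most $\log k$ for $i=2$. Let $G_m(\lambda)=e^{-f'(\xi)(\lambda-\xi)/2}g_m(\lambda)$ and $M_m(R)=\max_{|\lambda-\xi|\le R}|G_m|$. The mean value inequality gives
\begin{equation}\label{mean}
\sum_m\nu M_m(R_1/2)^2\le\frac{C\,I(\xi)}{R_1},\qquad\sum_m\nu M_m(R_2/2)^2\le\frac{Ck\,I(\xi)}{R_2}.
\end{equation}

\emph{Step 4: the frequencies $|\sigma|\le r_\nu$.} For such $\sigma$ and $\lambda=\xi+i\sigma$ we have $|g_m|=|G_m|$ and
\[
|g_m(\lambda)|\,\|u\|\le CM_m(2r_\nu).
\]
Indeed, the first sum in \eqref{FB} is bounded, apart from at most one term with $|\zeta_j^2-\lambda|\le k/2$. For that term, $G_m(\zeta_j^2)=0$ and Schwarz's lemma give $|G_m(\lambda)|\le CM_m(2r_\nu)|\zeta_j^2-\lambda|/k$. Lemma \ref{l.bessel} now yields
\[
Q(\xi)\ge\tfrac12I(\xi)-Ck\sum_mr_\nu M_m(2r_\nu)^2 .
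\]
By \eqref{mean}, the terms with $\nu>k/2$ contribute at most $CkI(\xi)/R_1=o(I(\xi))$.

If $\nu\le k/2$, then $2r_\nu=R_2/20$. By Sturm's comparison theorem, every interval of length $4$ in $[0.9k,\infty)$ contains a zero of $J_\nu$. So $G_m$ has at least $2\log k$ zeros in $|\lambda-\xi|\le2r_\nu$. Dividing them out and using the maximum principle, we get
\[
M_m(2r_\nu)\le(2/9)^{2\log k}M_m(R_2/2)\le k^{-2}M_m(R_2/2).
\]
By \eqref{mean}, these terms contribute at most $Ck^{-2}I(\xi)$. This proves \eqref{claim}.
\end{proof}

\medskip
\noindent\textbf{Some open problems.} Both proofs use separation of variables. We do not know whether Theorem \ref{th.ball} holds in every strictly convex body, nor whether Theorem \ref{th.disc} holds in every planar domain or for the nonlinear system.

The friction in Theorem \ref{th.ball} is a matrix acting on the whole wall. It is open whether a scalar coefficient, or one that varies only on part of the wall, is enough. We have not tried to optimize the rate $(T-t)^{-4}$.

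\begin{thebibliography}{99}

\bibitem{ACU} F.~Alabau-Boussouira, P.~Cannarsa and C.~Urbani. Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control. \emph{NoDEA Nonlinear Differential Equations Appl.}, 29, 2022.

\bibitem{Chandra} S.~Chandrasekhar. \emph{Hydrodynamic and Hydromagnetic Stability}. Clarendon Press, 1961.

\bibitem{CL} J.-M.~Coron and P.~Lissy. Local null controllability of the three-dimensional Navier--Stokes system with a distributed control having two vanishing components. \emph{Invent. Math.}, 198:833--880, 2014.

\bibitem{CMS} J.-M.~Coron, F.~Marbach and F.~Sueur. Small-time global exact controllability of the Navier--Stokes equation with Navier slip-with-friction boundary conditions. \emph{J. Eur. Math. Soc.}, 22:1625--1673, 2020.

\bibitem{FWX} W.~Feng, W.~Wang and X.~Xu. Exponential decay for the 3D Boussinesq equations with Navier boundary conditions. arXiv:2608.00972.

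\bibitem{Guerrero} S.~Guerrero. Local exact controllability to the trajectories of the Navier--Stokes system with nonlinear Navier-slip boundary conditions. \emph{ESAIM Control Optim. Calc. Var.}, 12:484--544, 2006.

\bibitem{GM} S.~Guerrero and C.~Montoya. Local null controllability of the $N$-dimensional Navier--Stokes system with nonlinear Navier-slip boundary conditions and $N-1$ scalar controls. \emph{J. Math. Pures Appl.}, 113:37--69, 2018.

\bibitem{HLZZ} F.~Huang, Z.~Liu, P.~Zhang and Y.~Zhuo. Global controllability of the Navier--Stokes equations with a scalar control. arXiv:2612.48905.

\bibitem{LMR} B.~Laroche, P.~Martin and P.~Rouchon. Motion planning for the heat equation. \emph{Internat. J. Robust Nonlinear Control}, 10:629--643, 2000.

\bibitem{LR} G.~Lebeau and L.~Robbiano. Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations}, 20:335--356, 1995.

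\bibitem{LLWZ} J.~Liao, Q.~L\"u, Y.~Wang and P.~Zhang. Small time global controllability of Navier--Stokes equations. arXiv:2612.24492.

\bibitem{LM} J.-L.~Lions and B.~Malgrange. Sur l'unicit\'e r\'etrograde dans les probl\`emes mixtes paraboliques. \emph{Math. Scand.}, 8:277--286, 1960.

\bibitem{MRR} P.~Martin, L.~Rosier and P.~Rouchon. Null controllability of the heat equation using flatness. \emph{Automatica}, 50:3067--3076, 2014.

\bibitem{Miller} K.~Miller. Nonunique continuation for uniformly parabolic and elliptic equations in self-adjoint divergence form with H\"older continuous coefficients. \emph{Arch. Rational Mech. Anal.}, 54:105--117, 1974.

\bibitem{MO} S.~Monniaux and E.~M.~Ouhabaz. The incompressible Navier--Stokes system with time-dependent Robin-type boundary conditions. \emph{J. Math. Fluid Mech.}, 17:707--722, 2015.

\bibitem{Montoya} C.~Montoya. Remarks on local controllability for the Boussinesq system with Navier boundary condition. \emph{C. R. Math.}, 358:169--175, 2020.

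\bibitem{DLMF} F.~W.~J.~Olver et al., editors. \emph{NIST Handbook of Mathematical Functions}. Cambridge University Press, 2010.

\bibitem{Plis} A.~Pli\'s. On non-uniqueness in Cauchy problem for an elliptic second order differential equation. \emph{Bull. Acad. Polon. Sci.}, 11:95--100, 1963.

\bibitem{SS} Y.~Shibata and R.~Shimada. On a generalized resolvent estimate for the Stokes system with Robin boundary condition. \emph{J. Math. Soc. Japan}, 59:469--519, 2007.

\end{thebibliography}
\end{document}
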